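# On the Complexity of Gradient Descent in MMD GANs: Global Convergence Without the Curse of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient descent in a maximum mean discrepancy (MMD) GAN can reach an arbitrary target in high dimension, and at what cost. For smooth radial kernels we construct an overparameterized generator whose loss, with small weight decay and entropy penalties, has no spurious stationary point. Gradient descent, plain or gradient regularized, then reaches MMD error $\varepsilon$ from every initialization, for every target in a ball of $\mathbb R^d$, in $\mathrm{poly}(d)\exp(\varepsilon^{-O(1)})$ steps. Nothing is assumed about the trajectory. We next show that, under the randomized Exponential Time Hypothesis, the exponential dependence on the accuracy is necessary for every generator, regularizer and optimizer that sees the data through an approximate Gaussian mean embedding. When data and generated samples lie in a cube we find the exact exponent: the optimal training time is $\mathrm{poly}(d)\exp(\varepsilon^{-2+o(1)})$.

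## 1 Introduction

An MMD GAN [1, 2] trains a generator by descending the distance between the kernel mean embeddings of the model and of the target. The statistical side of this problem is free of the dimension, since $O(\varepsilon^{-2})$ samples determine the target embedding up to error $\varepsilon$. Much less is known about the optimization side. Mroueh and Nguyen [3] introduced a gradient regularized descent and proved that it converges to the target, provided that the witness function stays away from the null space of a parametric Grammian at every iterate. Their rate involves eigenvalues of that Grammian along the trajectory. Later guarantees also use conditions on the trajectory [4], or concern structured models [5, 6] or dimension one [7].

Two questions are therefore open. Can gradient descent reach every target at a cost polynomial in the dimension? How fast can any MMD GAN converge? Our contributions are the following.

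- In Section 3 we give a generator with $\mathrm{poly}(d)\exp(\varepsilon^{-O(1)})$ parameters for which every approximate first-order stationary point of the penalized loss is $\varepsilon$-close to the target. One generator serves all targets in a given ball.
- In Section 4 we deduce non-asymptotic global convergence, from any initialization, of gradient descent and of the regularized descent of [3] on this loss.
- In Section 5 we prove that no MMD GAN can be trained in time $\mathrm{poly}(d/\varepsilon)$ from an approximate embedding unless $\mathrm{NP}=\mathrm{RP}$. We then prove exponential lower bounds, and a matching upper bound on the cube.
- Section 6 discusses earlier work. All proofs are in the Appendix.

## 2 Preliminaries

We work with kernels
$$k(x,y)=\int_0^\infty e^{-s\|x-y\|^2/2}\rho(ds),\qquad \int s^2\rho(ds)<\infty, \tag{1}$$
where $\rho$ is a probability measure on $(0,\infty)$. This class contains the Gaussian kernel ($\rho=\delta_1$), finite mixtures of Gaussian kernels, and the rational quadratic and inverse multiquadric kernels. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. We write $\mu_q=\int k(x,\cdot)q(dx)$ and $\mathrm{MMD}(p,q)=\|\mu_p-\mu_q\|$.

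The target $p$ is any probability measure on the ball $\{\|y\|\le R\}\subset\mathbb R^d$. If the bandwidth is comparable to the diameter of the data, then $R=O(1)$ after rescaling. Positive constants $c,C$ depend only on $R$ and $\rho$, never on $d$. Matrices carry the Frobenius norm.

**Regularized descent.** For a family $q_\theta$, put $L_\theta f=\nabla_\theta\int f\,dq_\theta$ and $\mathcal F(\theta)=\frac12\mathrm{MMD}(p,q_\theta)^2$. The descent direction of [3] is
$$L_\theta(\alpha L_\theta^\top L_\theta+\beta I)^{-1}(\mu_p-\mu_{q_\theta})=-(\alpha L_\theta L_\theta^\top+\beta I)^{-1}\nabla\mathcal F(\theta). \tag{2}$$
It vanishes exactly where $\nabla\mathcal F$ does. Convergence from every initialization must therefore come from the landscape of the loss.

**Fourier features.** Let $\gamma=\mathcal N(0,I_d)$. We regard $L^2(\rho\otimes\gamma;\mathbb C)$, with variables $(s,\omega)$, as a real Hilbert space. The features $\Phi(x)=e^{i\sqrt s\langle\omega,x\rangle}$ satisfy $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$, so we identify $\mathcal H$ with their closed span. With $\chi=\|\omega\|^2/d$, the embedding of $\mathcal N(x,\frac{2t}{d}I)$ is
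$$\Phi(x,t)=e^{-st\chi}\Phi(x).$$
For $f\in\mathcal H$ we write $f(x,t)=\langle f,\Phi(x,t)\rangle$. We also set $\Phi^\circ(x,t)=e^{-st}\Phi(x)$.

Let $Q$ be an orthogonal projection of $\mathbb R^d$ and let $P=I-Q$. Denote by $\Gamma_Q$ the conditional expectation given $(s,P\omega)$, which is an orthogonal projection of $L^2(\rho\otimes\gamma)$. Denote by $\mathsf N_Q=-\Delta_{Q\omega}+\langle Q\omega,\nabla_\omega\rangle$ the Ornstein–Uhlenbeck operator in $Q\omega$. Then
$$\Gamma_Q\Phi(x)=e^{-s\|Qx\|^2/2}\Phi(Px),\qquad \mathsf N_Q\Phi(x)=\big(i\sqrt s\langle\omega,Qx\rangle+s\|Qx\|^2\big)\Phi(x). \tag{3}$$

The next lemma says that directions of small variance affect an embedding only through their total length, however many there are.

**Lemma 1.** *Let $(x,t)\in\mathbb R^d\times[0,\infty)$ be random with $\mathbb E[(Qx)(Qx)^\top]\preceq\lambda I$, and let $g=\mathbb E\,\Phi^\circ(x,t)$. Then*
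$$\|g-\Gamma_Qg\|^2\le C\lambda,\qquad \|\mathsf N_Qg\|^2\le C\lambda\,(1+\mathbb E\|Qx\|^2).$$

## 3 A Generator Without Spurious Stationary Points

Fix a small $\kappa>0$, which will be of order $\varepsilon^2$, and let
$$\tau=\kappa^8,\qquad a=\sqrt{\kappa/d},\qquad N\ge(d\,e^{1/\tau})^{40}. \tag{4}$$
We have not optimized these exponents.

**The generator.** Draw $N$ independent codes $(h_j,t_j)$ from $\gamma\otimes\mathrm{Exp}(1)$ and freeze them. The trainable parameter is $\theta=(A,\pi)$, a linear layer and a prior on the codes. The generator draws $j\sim\pi$ and $\xi\sim\gamma$ and outputs $Ah_j+\sqrt{2t_j/d}\,\xi$. Its law $q_\theta$ has the embedding
$$\mu_\theta=\sum_j\pi_j\Phi(Ah_j,t_j),$$
which is twice differentiable in $\theta$. The parameter set is the convex set
$$\Theta=\{A=A^\top\succeq aI\}\times\Big\{\pi\in\mathbb R^N:\ \sum_j\pi_j=1,\ \pi_j\ge e^{-4/\tau}/N\Big\}.$$

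**The loss.** The target enters through any $m\in\mathcal H$ with $\|m-\mu_p\|\le\kappa$. One may take $m=\mu_p$. The empirical embedding of $n$ samples qualifies with probability at least $1-1/(n\kappa^2)$. We minimize
$$J(\theta)=\frac12\|m-\mu_\theta\|^2+\frac\kappa2\|A\|^2+\tau\sum_j\pi_j\log(N\pi_j). \tag{5}$$
Both penalties are nonnegative, so $\mathrm{MMD}(p,q_\theta)\le\sqrt{2J(\theta)}+\kappa$. We call $\theta\in\Theta$ *$\zeta$-stationary* if $\langle\nabla J(\theta),\theta'-\theta\rangle\ge-\zeta\|\theta'-\theta\|$ for all $\theta'\in\Theta$.

**Theorem 2 (No Spurious Stationary Points).** *There is $\kappa_0=\kappa_0(R,\rho)>0$ such that, for $\kappa\le\kappa_0$ and every $d$, the following holds with probability at least $1-N^{-1/2}$ over the codes. For every target $p$ and every $m$ with $\|m-\mu_p\|\le\kappa$, each $N^{-2}$-stationary point satisfies*
$$J(\theta)\le C\kappa .$$

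Convexity in $\pi$ does not explain this result. Covering the ball takes $e^{cd}$ points, while $N$ may be polynomial in $d$. The matrix $A$ has to move the codes to the data, and the loss is nonconvex in $A$. The main step is the following statement about a continuum of codes.

**Proposition 3.** *Let $\kappa\le\kappa_0$, let $f\in\mathcal H$ satisfy $\|f\|\le2$, and let $A=A^\top\succeq aI$ and $\Sigma=A^2$. Put $\nu=\mathcal N(0,\Sigma)\otimes\mathrm{Exp}(1)$ and $\bar\nu=Z^{-1}e^{f(x,t)/\tau}\nu$, where $Z$ normalizes. Write $\bar{\mathbb E}$ for expectation under $\bar\nu$, and set $h=A^{-1}x$ and*
$$\bar\mu=\bar{\mathbb E}\,\Phi(x,t),\qquad B=\bar{\mathbb E}[\nabla_xf(x,t)h^\top],\qquad \mathcal E=\tau\,\mathrm{KL}(\bar\nu\,|\,\nu).$$
*Assume that*

*i) $\|f-(\mu_p-\bar\mu)\|\le2\kappa$;*

*ii) $\langle B-\kappa A,V\rangle\le\kappa a\|V\|$ for every symmetric $V$ with $A+V\succeq aI$.*

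*Then $\|f\|^2\le C\kappa$, $\operatorname{tr}\Sigma\le C\kappa$ and $\mathcal E\le C\kappa^2$.*

**Intuition.** Stationarity in $\pi$ makes the prior a Gibbs measure. Gaussian integration by parts then turns the first-order condition in $A$ into a second-order condition on the witness function, namely $\bar{\mathbb E}\nabla^2f\preceq2\kappa I$. On the directions where $A$ is not small, the prior fits the target. A direction $v$ that $A$ has missed then contributes curvature of order $\int\langle v,y\rangle^2p(dy)$ to $\bar{\mathbb E}\nabla^2f$. So every missed direction has variance $O(\kappa)$, and Lemma 1 bounds the total error.

## 4 Non-Asymptotic Global Convergence Of Gradient Descent

For $\alpha\ge0$ and $\beta>0$, consider the iteration
$$\theta_{\ell+1}=\arg\min_{\theta\in\Theta}\Big\{\langle\nabla J(\theta_\ell),\theta-\theta_\ell\rangle+\frac{\alpha\|L_{\theta_\ell}^\top(\theta-\theta_\ell)\|^2+\beta\|\theta-\theta_\ell\|^2}{2\eta}\Big\}. \tag{6}$$
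This is the projected form of (2), applied to $J$. For $\alpha=0$ it is ordinary projected gradient descent. All parameters are updated together with one step size.

**Theorem 4 (Global Convergence).** *Let $0<\varepsilon<1$, $\kappa=c\varepsilon^2$ and $\eta=\beta N^{-3}$. On the event of Theorem 2, for every target $p$, every $m$ with $\|m-\mu_p\|\le\kappa$, and every $\theta_0\in\Theta$,*
$$\mathrm{MMD}(p,q_{\theta_\ell})\le\varepsilon\qquad\text{for all }\ \ell\ge N^{14}(1+\alpha/\beta)^2(1+J(\theta_0)).$$

With the smallest $N$ allowed by (4), we have $N^{14}\le d^{O(1)}\exp(C\varepsilon^{-16})$. The initialization $A=aI$ with uniform $\pi$ has $J(\theta_0)\le3$. Thus a budget of $T\ge d^{O(1)}$ steps gives error $C(\log T)^{-1/16}$ in every dimension. The next section shows that a logarithmic rate cannot be avoided.

## 5 A Lower Bound For Every Generator

In this section $k$ is the Gaussian kernel and targets live on $\Omega_d=[-1,1]^d/\sqrt d$. This corresponds to pixel vectors with bandwidth $\sqrt d$, and gives $R=1$.

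By (2), the update of an MMD GAN depends on the target only through $\mu_p$, whatever the generator and the values of $\alpha,\beta$. The following definition keeps only this feature.

**Definition 5.** A *learner with tolerance* $\delta=\delta(d,\varepsilon)$ is a randomized algorithm with the following properties.

- It receives $d$ and $\varepsilon$, and may evaluate a function $m\in\mathcal H$ at any point to any requested number of digits.
- It outputs a sampler for a law $q$ on $\mathbb R^d$. Its running time includes one run of the sampler.
- Whenever $\|m-\mu_p\|\le\delta$ for a law $p$ on $\Omega_d$, it achieves $\mathrm{MMD}(p,q)\le\varepsilon$ with probability at least $1/2$.

The learner is *proper* if $q$ is supported in $\Omega_d$, as for a generator with a clipped or $\tanh$ output layer.

The randomized Exponential Time Hypothesis (rETH) states that no bounded-error randomized algorithm decides 3SAT with $M_0$ clauses in time $2^{o(M_0)}$ [8].

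**Theorem 6 (Hardness of Training).**

*i) Unless $\mathrm{NP}=\mathrm{RP}$, there is no constant $C_0$ for which a learner has time $(d/\varepsilon)^{C_0}$ and tolerance $(\varepsilon/d)^{C_0}$.*

*ii) Assume rETH. For every $\eta_0>0$ there is $\gamma_0>0$ such that no learner with tolerance $\exp(-\varepsilon^{-\gamma_0})$ runs in time $\mathrm{poly}(d)\exp(\varepsilon^{-2/3+\eta_0})$, and no proper learner with this tolerance runs in time $\mathrm{poly}(d)\exp(\varepsilon^{-2+\eta_0})$.*

**Theorem 7 (The Exponent 2 Is Exact).** *For $\varepsilon\le1/2$ there is a proper learner with tolerance $c\varepsilon^4$ and time $\mathrm{poly}(d)\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$.*

**Remark 1.** The errors need not be adversarial. Suppose a method makes $T$ queries, each answered by the exact value of $\mu_p$ plus independent $\mathcal N(0,\sigma^2)$ noise, and succeeds with probability $2/3$. Replacing $\mu_p$ by $m$ changes the law of its output by at most $T\delta/\sigma$ in total variation. The method therefore yields a learner with tolerance $\sigma/(6T)$.

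**Remark 2.** With access to individual data points the task is trivial, since one can store $O(\varepsilon^{-2})$ of them. Theorem 6 measures the price of passing the data through the kernel critic. It does not cover methods that recover individual points, for instance from very small minibatches.

## 6 Related Work

**MMD GAN and minimum MMD estimation.** The closest convergence results are those of Mroueh and Nguyen [3] and of Kang et al. [4]. The latter prove asymptotic global convergence of a preconditioned descent under gradient-dominance and projection-residual conditions on the iterates. Alon et al. [5] find benign landscapes for structured Gaussian models. Lei et al. [6] treat realizable one-layer generators with a quadratic critic.

The closest landscape result is due to Logarajah et al. [7]. For the one-dimensional Gaussian kernel they show that all local minima are accurate once there are enough weighted particles. Theorem 2 holds in every dimension and covers approximate stationary points, which is what gives an iteration bound. To our knowledge, Theorem 4 is the first guarantee for arbitrary bounded targets with cost polynomial in $d$.

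**Gradient flows.** The nonparametric MMD flow was studied in [9]. Global convergence is known for the Coulomb kernel on the torus [10] and for uniform targets on closed manifolds [11]. Descent on the weights and positions of particles converges globally under an overparameterization exponential in $d$ [12]. The Gibbs form of entropy-regularized minimizers, which we use, is standard in mean-field optimization [13, 14].

**Hardness of moment matching.** Montanari [15] showed that reducing data to sufficient statistics can make estimation intractable. Ullman and Vadhan [16] combined PCPs with signatures to rule out efficient private synthetic data. Since statistical queries can be answered privately, their result already points to superpolynomial hardness here under cryptographic assumptions. Sampling from a selected list of moments was recently shown to be NP-hard [17, 18]. In Theorem 6 the learner sees the whole embedding to high accuracy, the assumption is worst-case, and the exponent is sharp for proper learners.

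Our reduction adapts secret sharing from zero-knowledge PCPs and private circuits [19, 20], and uses Tseitin parity constraints. Broadbent and Grilo [21] used locally simulatable proofs for a quantum marginal problem. Theorem 7 combines the conditional gradient method [22] with low-rank enumeration in the style of [23, 24].

## 7 Conclusion

Gradient descent on a suitable MMD GAN reaches every bounded target at a cost polynomial in the dimension. Under rETH, training from an approximate embedding must pay exponentially in a power of the accuracy.

Several gaps remain. Theorem 4 concerns a specific, very wide mixture generator with two penalties, and says nothing about standard deep generators or learned kernels. Its exponent 16 is far from the lower bound, and the optimal learner of Theorem 7 is not a gradient descent. For improper learners the optimal exponent lies between $2/3$ and $2$.

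## References

[1] G. K. Dziugaite, D. M. Roy, Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. UAI, 2015.

[2] Y. Li, K. Swersky, R. Zemel. Generative moment matching networks. ICML, 2015.

[3] Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402.

[4] S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.

[5] I. Alon, A. Globerson, A. Wiesel. On the optimization landscape of maximum mean discrepancy. Preprint, 2021.

[6] Q. Lei, J. D. Lee, A. G. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. arXiv:1910.07030.

[7] T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

[8] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

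[9] M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.

[10] L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

[11] Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.

[12] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Program., 2022.

[13] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[14] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.

[15] A. Montanari. Computational implications of reducing data to sufficient statistics. Electron. J. Stat., 2015.

[16] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.

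[17] G. Crognaletti et al. Train classically, deploy classically: spoofing quantum generative modeling? arXiv:2612.00529.

[18] A. Kurkin, R. Molteni, V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404.

[19] J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. STOC, 1997.

[20] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.

[21] A. Broadbent, A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. FOCS, 2020.

[22] F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. ICML, 2012.

[23] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[24] W. Fernandez de la Vega, R. Kannan, M. Karpinski, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.

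[25] I. Pinelis, A. Sakhanenko. Remarks on inequalities for large deviation probabilities. Theory Probab. Appl., 1986.

[26] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[27] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.

## Appendix: Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** Put $u=Qx$. For a complex random variable $Y$ we have $\|\mathbb E[uY]\|^2\le\lambda\,\mathbb E|Y|^2$, by Cauchy–Schwarz applied to its real and imaginary parts. Taking $Y=\Phi^\circ$ and $Y=u_i\Phi^\circ$ gives, for each $(s,\omega)$,
$$\|Q\nabla_\omega g\|^2\le s\lambda,\qquad\|Q\nabla_\omega^2g\,Q\|^2\le s^2\lambda\,\mathbb E\|u\|^2.$$
The first claim follows from the Gaussian Poincaré inequality in $Q\omega$. The second follows from the identity
$$\int|\mathsf N_Qg|^2d\gamma=\int\big(\|Q\nabla g\|^2+\|Q\nabla^2g\,Q\|^2\big)d\gamma.\qquad\square$$

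We record two further facts. By (1), the first and second derivatives of $\Phi(x,t)$ in unit directions of $x$, and its first derivative in $t$, have norm at most $C$. Also, for $b\ge0$,
$$|e^{-b\chi}-e^{-b}|\le|\chi-1|,\qquad\|\chi-1\|_{L^4(\gamma)}\le C/\sqrt d. \tag{7}$$
The first inequality follows from $be^{-b}\le1$ when $\chi\ge1$, and from convexity in $\chi$ when $\chi<1$. In particular $\|\Phi(x,t)-\Phi^\circ(x,t)\|\le C/\sqrt d$.

### A.2 A Generator Without Spurious Stationary Points

**Proof of Proposition 3.** We take $\kappa_0$ small enough whenever needed. Since $|f(x,t)|\le2$, we have $\mathcal E\le4$.

*Step 1: a curvature bound.* Let $W=\bar{\mathbb E}[\nabla_x^2f+\tau^{-1}\nabla_xf\nabla_xf^\top]$. Gaussian integration by parts in $h$ gives
$$B=WA,\qquad AWA=\tau(\bar{\mathbb E}hh^\top-I),\qquad\bar{\mathbb E}xx^\top=\Sigma+\tau^{-1}\Sigma W\Sigma. \tag{8}$$
For a unit vector $v$, let $V=\int_0^\infty e^{-bA}vv^\top e^{-bA}db$. Then $V\succeq0$, $AV+VA=vv^\top$ and $\|V\|\le1/(2a)$. Assumption ii) gives $\frac12v^\top(W-\kappa I)v\le\kappa/2$. Hence
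$$\bar{\mathbb E}\nabla_x^2f\preceq W\preceq2\kappa I. \tag{9}$$

Let $Q$ be the spectral projection of $\Sigma$ onto eigenvalues at most $\kappa^6$. Put $P=I-Q$ and $\Gamma=\Gamma_Q$. By (8), (9) and $\tau=\kappa^8$,
$$Q\,\bar{\mathbb E}[xx^\top]\,Q\preceq3\kappa^{-1}\Sigma Q\preceq3\kappa^5I. \tag{10}$$
Since $\Sigma\succeq(\kappa/d)I$,
$$Q\ne0\quad\Longrightarrow\quad d^{-1/2}\le\kappa^{5/2}. \tag{11}$$
If $Q=0$ then $\Gamma=I$. In either case, Lemma 1 and (7) yield
$$\|\bar\mu-\Gamma\bar\mu\|\le C\kappa^2. \tag{12}$$

*Step 2: bounds on the trace.* Let $S$ be the spectral projection of $A$ onto eigenvalues at least $2a$. Then $\operatorname{tr}\Sigma(I-S)\le4\kappa$. Put $S_1=PS$, $S_2=QS$ and $\sigma_i=\operatorname{tr}\Sigma S_i$. The matrix $V=-AS_i/2$ is admissible in ii), which gives $\kappa\sigma_i\le\operatorname{tr}(W\Sigma S_i)+\kappa a\sqrt{\sigma_i}$. Because $a^2\le\kappa$,
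$$\kappa\sigma_i\le2\operatorname{tr}(W\Sigma S_i)+\kappa^2. \tag{13}$$

Consider $i=1$, and let $r_1=\operatorname{rank}S_1\le\kappa^{-6}\sigma_1$. The Donsker–Varadhan inequality gives $\frac14\bar{\mathbb E}\|S_1h\|^2\le\mathcal E/\tau+\frac{r_1}2\log2$. By (8),
$$\operatorname{tr}(W\Sigma S_1)=\tau(\bar{\mathbb E}\|S_1h\|^2-r_1)\le4\mathcal E+\kappa^2\sigma_1.$$
With (13), this gives $\kappa\sigma_1\le C(\mathcal E+\kappa^2)$.

Consider $i=2$, where we may assume $Q\neq0$. Let $u=S_2x$. Then $\operatorname{tr}(W\Sigma S_2)=\bar{\mathbb E}\langle u,\nabla_xf\rangle$ by (8), and $\bar{\mathbb E}\|u\|^2\le3\sigma_2/\kappa$ by (10). Direct differentiation gives
$$\langle u,\nabla_x\Phi(x,t)\rangle-\|u\|^2\partial_t\Phi(x,t)=\big(i\sqrt s\langle\omega,u\rangle+s\chi\|u\|^2\big)e^{-st\chi}\Phi(x).$$
By (3) and (7), the right side differs from $\mathsf N_{S_2}\Phi^\circ(x,t)$ by at most $C(\|u\|+\|u\|^2)/\sqrt d$ in norm. Pair with $f$ and average. Lemma 1, (10) and (11) then give
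$$\bar{\mathbb E}\langle u,\nabla_xf\rangle\le\bar{\mathbb E}[\|u\|^2\partial_tf]+C\kappa^{5/2}(1+\bar{\mathbb E}\|u\|^2).$$
For each $x$, integration by parts in $t$ gives
$$\int_0^\infty\partial_tf\,e^{f/\tau}e^{-t}dt=-\tau e^{f(x,0)/\tau}+\tau\int_0^\infty e^{f/\tau}e^{-t}dt.$$
So $\bar{\mathbb E}[\|u\|^2\partial_tf]\le\tau\bar{\mathbb E}\|u\|^2$. Therefore $\operatorname{tr}(W\Sigma S_2)\le C\kappa^{5/2}+C\kappa^{3/2}\sigma_2$, and (13) yields $\sigma_2\le C\kappa$. Altogether,
$$\operatorname{tr}\Sigma Q\le C\kappa,\qquad\kappa\operatorname{tr}\Sigma\le C(\mathcal E+\kappa^2)\le C. \tag{14}$$

*Step 3: the model fits $\Gamma\mu_p$.* Define a law $\nu'$ of $(x,t)$ as follows. Draw $y\sim p$. Given $y$, draw independently
$$x\sim\mathcal N(Py,\Sigma'),\quad\Sigma'=\kappa^2\Sigma P+\Sigma Q,\qquad t\sim\mathrm{Unif}\big[\tfrac12\|Qy\|^2,\tfrac12\|Qy\|^2+\kappa\big].$$
We use convexity of relative entropy, its formula for Gaussians, and $\operatorname{rank}P\le\kappa^{-6}\operatorname{tr}\Sigma$. They give
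$$\begin{aligned}\tau\,\mathrm{KL}(\nu'|\nu)&\le\tau\Big(\frac{R^2}{2\kappa^6}+(\operatorname{rank}P+1)\log\frac1\kappa+C\Big)\\&\le C\kappa^2+C\kappa\log(1/\kappa)\,\mathcal E,\end{aligned} \tag{15}$$
where the last line uses (14).

Let $\mu'$ and $\mu'^\circ$ be the means of $\Phi(x,t)$ and $\Phi^\circ(x,t)$ under $\nu'$. By (3), pointwise in $(s,\omega)$,
$$|\mu'^\circ-\Gamma\mu_p|\le s\kappa+\tfrac s2\,\omega^\top\Sigma'\omega .$$
Since $\operatorname{tr}\Sigma'\le C\kappa$ by (14), we get $\|\mu'^\circ-\Gamma\mu_p\|\le C\kappa$.

If $Q\ne0$, then $\|\mu'-\mu'^\circ\|\le C\kappa^{5/2}$ by (7) and (11), and Lemma 1 applies to $\nu'$ with $\lambda=\kappa^6$. If $Q=0$, then $\Gamma=I$ and $t\le\kappa$, so $\|\mu'-\mu'^\circ\|\le C\kappa$. In both cases
$$\|\mu'-\Gamma\mu_p\|\le C\kappa,\qquad\|\mu'-\Gamma\mu'\|\le C\kappa^2.$$
With i), the first bound gives $\|\Gamma(\mu'-\bar\mu)-\Gamma f\|\le C\kappa$. With (12), the second gives $\|(I-\Gamma)(\mu'-\bar\mu)\|\le C\kappa^2$. Hence
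$$\langle f,\mu'-\bar\mu\rangle\ge\|\Gamma f\|^2-C\kappa\|\Gamma f\|-C\kappa^2\ge\tfrac12\|\Gamma f\|^2-C\kappa^2.$$
The Gibbs variational principle reads
$$\langle f,\mu'\rangle-\tau\,\mathrm{KL}(\nu'|\nu)\le\tau\log Z=\langle f,\bar\mu\rangle-\mathcal E .$$
Combining these two inequalities with (15), we obtain
$$\tfrac12\|\Gamma f\|^2+\mathcal E\le C\kappa^2+C\kappa\log(1/\kappa)\,\mathcal E .$$
For small $\kappa$ this gives $\|\Gamma f\|\le C\kappa$ and $\mathcal E\le C\kappa^2$. Then (14) gives $\operatorname{tr}\Sigma\le C\kappa$. By i) and (12),
$$\|\bar\mu-\Gamma\mu_p\|\le C\kappa. \tag{16}$$

*Step 4: no direction of large variance is missed.* Let $v$ be a unit vector in the range of $Q$, and put $\omega_v=\langle\omega,v\rangle$. By (9),
$$2\kappa\ge\bar{\mathbb E}\,\partial_v^2f=-\langle f,s\omega_v^2\bar\mu\rangle.$$
The functions $\mu_p$, $\Gamma\mu_p$ and $\bar\mu$ of $(s,\omega)$ are bounded by $1$, and $\|s\omega_v^2\|\le C$. By i) and (16), we may thus replace $f$ by $\mu_p-\Gamma\mu_p$, and then $\bar\mu$ by $\Gamma\mu_p$, at a total cost $C\kappa$. Since $\omega_v$ is independent of $(s,P\omega)$, we get
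$$C\kappa\ge-\langle\mu_p-\Gamma\mu_p,s\omega_v^2\Gamma\mu_p\rangle=\langle(1-\omega_v^2)\mu_p,s\Gamma\mu_p\rangle.$$
Now $\Gamma[(1-\omega_v^2)\Phi(y)]=s\langle v,y\rangle^2\,\Gamma\Phi(y)$. So the right side equals
$$\iiint s^2\langle v,y\rangle^2e^{-s(\|y\|^2+\|y'\|^2-2\langle Py,Py'\rangle)/2}\,\rho(ds)\,p(dy)\,p(dy').$$
This is at least $\int s^2e^{-2sR^2}\rho(ds)\cdot\int\langle v,y\rangle^2p(dy)$. Hence $\int\langle v,y\rangle^2p(dy)\le C\kappa$ for all such $v$.

Lemma 1 with $t=0$ now gives $\|\mu_p-\Gamma\mu_p\|^2\le C\kappa$. Together with (16) and i), this proves $\|f\|^2\le C\kappa$. $\square$

To pass to finitely many codes we need a uniform law of large numbers. Put $\Lambda=de^{1/\tau}$, so that $N\ge\Lambda^{40}$.

**Lemma 8.** *With probability at least $1-N^{-1/2}$, we have $\max_j\|h_j\|\le N$ and the following. For all $\|A\|\le N^2$ and all $f\in\mathcal H$ with $\|f\|\le2$, the averages over the codes of*
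$$e^{f(Ah,t)/\tau},\qquad e^{f(Ah,t)/\tau}\Phi(Ah,t),\qquad e^{f(Ah,t)/\tau}\nabla_xf(Ah,t)h^\top$$
*are within $N^{-1/4}$ of their expectations.*

**Proof.** The bound on $\max_j\|h_j\|$ fails with probability at most $d/N$, by Markov's inequality.

For $g\in\mathcal H$ let $\Psi(g)=\bigoplus_{n\ge0}(\tau^nn!)^{-1/2}g^{\otimes n}$, so that $\langle\Psi(f),\Psi(g)\rangle=e^{\langle f,g\rangle/\tau}$. Define the Hilbert-space-valued variable
$$X_A=\Psi(\Phi(Ah,t))\otimes\big(1,\ \Phi(Ah,t),\ (h_l\,\partial_{x_i}\Phi(Ah,t))_{i,l}\big).$$
It does not involve $f$. Each of the three quantities is the image of $X_A$ under a linear map that depends only on $f$ and has norm at most $2e^{2/\tau}\le2N^{1/20}$. It therefore suffices to bound the deviation of the average of $X_A$ by $2N^{-1/3}$, uniformly in $A$.

We have $\|X_A\|\le Ce^{1/\tau}\sqrt d\,(1+\|h\|)$. Hence $\mathbb E\|X_A-\mathbb EX_A\|^n\le\frac12n!\,b^n$ for $n\ge2$, with $b=C\Lambda$. Under this condition, Bernstein's inequality in Hilbert space [25] bounds the probability of a deviation larger than $bz$ by $2e^{-Nz^2/4}$, for $z\le1$. For fixed $A$, a deviation larger than $N^{-1/3}$ thus has probability at most $2e^{-N^{1/4}}$.

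The map $A\mapsto X_A$ is $C\Lambda(1+\|h\|)^2$-Lipschitz. An $N^{-4}$-net of $\{\|A\|\le N^2\}$ has at most $(3N^6)^{d^2}$ points, and $d^2\le N^{1/20}$. A union bound over this net completes the proof. $\square$

**Proof of Theorem 2.** Work on the event of Lemma 8. Let $\theta=(A,\pi)$ be $\zeta$-stationary with $\zeta=N^{-2}$. Put
$$f=m-\mu_\theta,\qquad B_N=\sum_j\pi_j\nabla_xf(Ah_j,t_j)h_j^\top.$$
Since $0\le k\le1$, we have $\|f\|\le\sqrt2+\kappa\le2$. Stationarity in $A$ says that
$$\langle B_N-\kappa A,V\rangle\le\zeta\|V\|\quad\text{for symmetric }V\text{ with }A+V\succeq aI. \tag{17}$$
Take $V=aI-A$. Using $\|B_N\|\le CN$ and $\langle A,A-aI\rangle\ge\|A-aI\|^2$, we get $\|A\|\le CN/\kappa\le N^2$.

Let $Z_N=\frac1N\sum_je^{f(Ah_j,t_j)/\tau}$ and $\pi_j^*=e^{f(Ah_j,t_j)/\tau}/(NZ_N)$. Then $\theta^*=(A,\pi^*)\in\Theta$. Moreover $\partial_{\pi_j}J(\theta)$ equals $\tau\log(\pi_j/\pi_j^*)$ plus a constant independent of $j$. Testing stationarity with $\theta^*$ and using Pinsker's inequality gives
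$$\tau\|\pi-\pi^*\|_1^2\le\tau\sum_j(\pi_j-\pi_j^*)\log\frac{\pi_j}{\pi_j^*}\le\zeta\|\pi-\pi^*\|_1.$$
Hence $\|\pi-\pi^*\|_1\le\zeta/\tau$.

Define $Z,\bar\mu,B,\mathcal E$ from $(f,A)$ as in Proposition 3. Both $Z$ and $Z_N$ are at least $e^{-2/\tau}$, and the expectations in Lemma 8 have norm at most $C\sqrt d\,e^{2/\tau}$. Dividing by the normalizations therefore turns the error $N^{-1/4}$ into at most $C\Lambda^6N^{-1/4}\le C\Lambda^{-4}$. Replacing $\pi^*$ by $\pi$ costs at most $CN\zeta/\tau\le C\Lambda^{-4}$. So each of
$$\|\mu_\theta-\bar\mu\|,\qquad\|\mu_{\theta^*}-\bar\mu\|,\qquad\|B_N-B\|,\qquad|\log Z_N-\log Z|$$
is at most $C\Lambda^{-4}\le\kappa a/2$. With (17), this verifies assumptions i) and ii) of Proposition 3.

The entropy penalty at $\theta^*$ equals $\langle f,\mu_{\theta^*}\rangle-\tau\log Z_N\le\mathcal E+C\kappa$. Proposition 3 thus gives $J(\theta^*)\le C\kappa$. Finally, convexity in $\pi$ and stationarity give $J(\theta)\le J(\theta^*)+2\zeta\le C\kappa$. $\square$

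### A.3 Non-Asymptotic Global Convergence Of Gradient Descent

**Proof of Theorem 4.** Since $\|h_j\|\le N$, the first and second derivatives of $\theta\mapsto\mu_\theta$ on $\Theta$ have operator norms at most $CN$ and $CN^2$. The Hessian of the entropy term is at most $\tau Ne^{4/\tau}\le N^2$. Thus $\nabla J$ is $N^3$-Lipschitz on $\Theta$, and the matrix $M_\ell=\alpha L_{\theta_\ell}L_{\theta_\ell}^\top+\beta I$ has spectrum in $[\beta,\beta+\alpha N^3]$.

Let $\Delta=\theta_{\ell+1}-\theta_\ell$. The optimality condition for (6) is
$$\langle\nabla J(\theta_\ell)+\eta^{-1}M_\ell\Delta,\ \theta'-\theta_{\ell+1}\rangle\ge0\qquad\forall\theta'\in\Theta.$$
With $\theta'=\theta_\ell$, it gives $J(\theta_{\ell+1})\le J(\theta_\ell)-\frac12N^3\|\Delta\|^2$. With general $\theta'$, it shows that $\theta_{\ell+1}$ is $N^6(1+\alpha/\beta)\|\Delta\|$-stationary.

So each step either ends at an $N^{-2}$-stationary point or lowers $J$ by at least $\frac12N^{-13}(1+\alpha/\beta)^{-2}$. As $J\ge0$, the first case occurs within the stated number of steps. At that iterate $J\le C\kappa$ by Theorem 2. This bound persists because $J$ never increases. From then on $\mathrm{MMD}(p,q_{\theta_\ell})\le C\sqrt\kappa\le\varepsilon$, for a small enough $c$ in $\kappa=c\varepsilon^2$. $\square$

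### A.4 A Lower Bound For Every Generator

For the Gaussian kernel, $\mathcal H$ consists of the functions
$$f=e^{-\|x\|^2/2}F,\qquad F=\sum_{\mathbf i\in\mathbb N^d}c_{\mathbf i}x^{\mathbf i},\qquad\|f\|^2=\|F\|_*^2:=\sum_{\mathbf i}\mathbf i!\,c_{\mathbf i}^2<\infty. \tag{18}$$
The norm $\|\cdot\|_*$ has reproducing kernel $e^{\langle x,y\rangle}$.

**Proof of Theorem 6.** We use the quasilinear PCP theorem [26] together with the occurrence reduction of [27]. They give a constant $c_0>0$ and a polynomial-time map from 3CNF formulas with $M_0$ clauses to 3CNF formulas $\varphi$ with $M$ clauses, such that:

- $M_0\le M\le M_0\,\mathrm{polylog}\,M_0$, and each variable occurs $O(1)$ times in $\varphi$;
- if the input is satisfiable, so is $\varphi$;
- otherwise every assignment violates at least $c_0M$ clauses of $\varphi$.

We build a target whose embedding can be approximated from $\varphi$ alone, but whose samples reveal a satisfying assignment.

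*Step 1: a local linear system.* Fix $K\ge1$ and put $n=54K+1$. Represent each variable by $n$ bits, called shares, whose sum modulo 2 is its value.

Consider a clause. For $l=1,2,3$, let $v^l_1,\dots,v^l_n$ be the shares of its $l$-th variable, with the first one complemented if the literal is positive. Their parity is 1 exactly when that literal is false. The clause therefore holds exactly when $\sum_{\mathbf j\in[n]^3}v^1_{j_1}v^2_{j_2}v^3_{j_3}$ is even.

Attach to the clause a copy of the grid graph on $[n]^3$. Put a bit $e$ on each edge. At each vertex $\mathbf j$ put a bit $w_{\mathbf j}$ and five slack bits $z_1,\dots,z_5$, and impose two equations over the integers:
$$v^1_{j_1}+v^2_{j_2}+v^3_{j_3}=3w_{\mathbf j}+z_1+z_2,\qquad w_{\mathbf j}+\sum_{e\ni\mathbf j}e=2(z_3+z_4+z_5). \tag{19}$$
The first is solvable in the slack bits exactly when $w_{\mathbf j}=v^1_{j_1}v^2_{j_2}v^3_{j_3}$. The second is solvable exactly when $\sum_{e\ni\mathbf j}e\equiv w_{\mathbf j}\pmod 2$. As the grid is connected, the parity conditions have a solution exactly when $\sum_{\mathbf j}w_{\mathbf j}$ is even. So, given the shares, the equations of a clause are solvable exactly when the clause holds.

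There are $D\asymp Mn^3$ bits and $O(D)$ equations. Each equation has $O(1)$ terms, and each bit appears in $O(n^2)$ equations.

*Step 2: the target and its marginals.* Suppose $\varphi$ is satisfiable, and fix a satisfying assignment. Choose the shares uniformly subject to encoding it. This determines the bits $w_{\mathbf j}$. Choose the edge bits of each grid uniformly among the solutions, independently across grids. Let the slack bits be fixed functions of the other bits in their equation. For $d\ge D$, map the resulting $b\in\{0,1\}^D$ to
$$Y=(2b-\mathbf 1,0,\dots,0)/\sqrt d\in\Omega_d ,$$
and let $p$ be the law of $Y$.

We claim that the joint law of any $K$ bits can be computed from $\varphi$ in time $2^{O(K)}\mathrm{poly}(D)$. Every bit is a function of at most nine shares and edge bits. So it suffices to compute $\mathbb E(-1)^{\sum_{i\in S}b_i}$ for a set $S$ of at most $9K$ shares and edge bits.

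Condition on the shares, and let $S'$ be the set of edges of $S$ in one grid. The edge bits of that grid are uniform on a coset of its cycle space. Their character therefore has mean zero unless $S'$ is a cut. If $S'$ is a cut, the character equals $\prod_{\mathbf j\in U}(-1)^{w_{\mathbf j}}$, where $U$ is either side.

In that case, let $I_l$ be the set of $l$-th coordinates of endpoints of edges in $S'$. Then $|I_l|\le2|S'|<n$. A plane $\{j_l=i\}$ with $i\notin I_l$ is connected and contains no cut edge, so it lies on one side. Such planes exist in all three directions, and planes in different directions meet. Hence they all lie on the same side, and the other side $U$ is contained in $I_1\times I_2\times I_3$.

The conditional mean of the full character is thus an explicit function of at most $6|S|<n$ shares. Fewer than $n$ shares are independent and uniform, whichever assignment they encode. Averaging over them proves the claim.

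*Step 3: simulating the embedding.* We have $\|Y\|^2=\varrho:=D/d\le1$. Define
$$m(x)=e^{-(\|x\|^2+\varrho)/2}\sum_{j\le K}\frac{\mathbb E\langle x,Y\rangle^j}{j!}.$$
By Step 2, $m$ can be evaluated from $\varphi$ in time $d^{O(K)}$ times a polynomial in the number of digits. The full series is $\mu_p$. By (18),
$$\|m-\mu_p\|^2\le e^{-\varrho}\sum_{j>K}\frac{\varrho^j}{j!}\le\frac{\varrho^{K+1}}{(K+1)!}. \tag{20}$$

*Step 4: decoding a sample.* For $x\in\mathbb R^d$ and $i\le D$, put $b_i=(1+\sqrt d\,x_i)/2$, and let $\bar b_i$ be a nearest point of $\{0,1\}$. Take $r=2$ for a proper learner and $r=4$ otherwise. Write the equations (19) as $\lambda_l(b)=0$, and define
$$F(x)=\sum_l\lambda_l(b)^2+\sum_{i\le D}\big(b_i(1-b_i)\big)^{r/2}.$$
Then $F=0$ on the support of $p$. On the output domain ($\Omega_d$ if $r=2$, and $\mathbb R^d$ if $r=4$) we have $F\ge0$ and $(b_i-\bar b_i)^2\le4(b_i(1-b_i))^{r/2}$.

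Let $\mathrm{viol}(x)$ be the number of clauses violated by the assignment encoded in $\bar b$. Each such clause has an equation with $|\lambda_l(\bar b)|\ge1$. So, on the output domain,
$$\mathrm{viol}(x)\le\sum_l\lambda_l(\bar b)^2\le2\sum_l\lambda_l(b)^2+Cn^2\|b-\bar b\|^2\le Cn^2F(x).$$
The polynomial $F$ has degree at most 4 and constant term $O(D)$. It has $O(D)$ other monomials, with coefficients $O(n^2d^{r/2})$. Hence $\|F\|_*\le Cn^2\sqrt D\,d^{r/2}$.

Suppose $\mathrm{MMD}(p,q)\le\varepsilon\le1/10$. Testing against $e^{-\|x\|^2/2}$ and $e^{-\|x\|^2/2}F$ gives
$$\int e^{-\|x\|^2/2}dq\ge e^{-1/2}-\varepsilon\ge\tfrac12,\qquad\int e^{-\|x\|^2/2}\,\mathrm{viol}(x)\,dq\le Cn^4\sqrt D\,d^{r/2}\varepsilon.$$
Apply Markov's inequality to the measure $e^{-\|x\|^2/2}q$. It gives $q\{\mathrm{viol}<c_0M\}\ge1/4$, provided that
$$\varepsilon\le\frac{cM}{n^4\sqrt D\,d^{r/2}}. \tag{21}$$

Now run the learner on the simulated $m$, stopping it at its time bound. Draw one sample $x$, and accept if $\mathrm{viol}(x)<c_0M$. This procedure can be run on any $\varphi$, and it never accepts an unsatisfiable input. It accepts a satisfiable input with probability at least $1/8$, if (21) holds and $\|m-\mu_p\|$ is within the tolerance. Repetition amplifies this probability.

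*Step 5: parameters.* For i), take $K=\lceil16C_0\rceil$, $d=D^2$, $r=4$ and $\varepsilon=d^{-3}$. Then (21) holds for large $M$. By (20), $\|m-\mu_p\|\le d^{-K/4}\le(\varepsilon/d)^{C_0}$. The procedure takes polynomial time, so $\mathrm{NP}=\mathrm{RP}$.

For ii), let $e_r=2/(r-1)$, so that $e_2=2$ and $e_4=2/3$. We may assume $\eta_0<2/3$. Choose $0<\xi<1/26$ with
$$(1/e_r+13\xi)(e_r-\eta_0)<1\qquad\text{for }r=2,4.$$
Take $K=\lceil M^\xi\rceil$, $d=D$ and $\varepsilon=M^{-1/e_r-13\xi}$. The right side of (21) is at least $cM^{-1/e_r}n^{-12}$, so (21) holds for large $M$. Put $\gamma_0=\xi/2$. Since $\varepsilon^{-1}\le M^2$, (20) gives, for large $M$,
$$\|m-\mu_p\|\le e^{-K}\le\exp(-\varepsilon^{-\gamma_0}).$$
The total time is polynomial in $d^K\exp(\varepsilon^{-e_r+\eta_0})$. This is $\exp(M^{1-\Omega(1)})=2^{o(M_0)}$, which contradicts rETH. $\square$

**Proof of Theorem 7.** After rescaling $\varepsilon$, it suffices to reach error $C\varepsilon$ with tolerance $\delta=\varepsilon^4/4$, for small $\varepsilon$. Derivatives of $m$ are obtained by finite differences. All real numbers are needed only to $\mathrm{poly}(d/\varepsilon)$ digits.

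*Step 1: a computable approximation of the witness function.* The matrix $\nabla^2(e^{\|x\|^2/2}m)(0)$ is within $\sqrt2\,\delta$, in operator norm, of $\int yy^\top e^{-\|y\|^2/2}p(dy)$. Let $U_0$ be the span of its eigenvectors with eigenvalue above $\varepsilon^4$. Then $\dim U_0\le2\varepsilon^{-4}$, and $p$ has second moment at most $C\varepsilon^4$ in every unit direction orthogonal to $U_0$.

We start from a point mass in $\Omega_d$ and add one atom per round, for at most $4\varepsilon^{-4}$ rounds. Given the current $q$, let $f=m-\mu_q$. Let $P_1$ project onto the span of $U_0$ and the atoms of $q$. Let $F$ be the Taylor polynomial at 0, of degree $K=\lceil C\log(1/\varepsilon)\rceil$, of
$$x\mapsto e^{\|P_1x\|^2/2}f(P_1x).$$
Put $g=e^{-\|x\|^2/2}F$. By (3), $g$ is the degree-$K$ truncation of $\Gamma_{I-P_1}f$. Lemma 1 and the tail bound used in (20) give $\|f-g\|\le C\varepsilon^2$. In an orthonormal basis of the range of $P_1$, the polynomial $F$ has $\exp(O(\log^2(1/\varepsilon)))$ coefficients, and we compute all of them.

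*Step 2: finding $x\in\Omega_d$ with $g(x)\ge\max_{\Omega_d}g-C\varepsilon\|g\|$.* The function $g$ is $\|g\|$-Lipschitz. If $d\le\varepsilon^{-2}$, a grid of $(3/\varepsilon)^d$ points therefore suffices. Assume $d>\varepsilon^{-2}$.

By (18), the Gram matrix $(\langle\partial_iF,\partial_lF\rangle_*)_{i,l}$ has trace at most $K\|g\|^2$. Let $P_2$ project onto its eigenvectors with eigenvalue above $\varepsilon^2\|g\|^2$. Then $\operatorname{rank}P_2\le K\varepsilon^{-2}$, and
$$\|\partial_vF\|_*\le(\sqrt K\|P_2v\|+\varepsilon\|v\|)\,\|g\|.$$
It follows that
$$|F(x)-F(y)|\le C\varepsilon\|g\|\quad\text{if }x,y\in\Omega_d\text{ and }\|P_2(x-y)\|\le\varepsilon/\sqrt K. \tag{22}$$
Cover the unit ball of the range of $P_2$ by $\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$ closed cubes of diameter $\varepsilon/\sqrt K$. For each cube, use convex quadratic programming to find the point $x\in\Omega_d$ of least norm that projects into it, if there is one.

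Round the coordinates of $x$ independently to $\pm1/\sqrt d$, to get a random vertex $X$ with mean $x$. Let $X'$ be an independent copy. By the reproducing property, Hoeffding's lemma and Jensen's inequality,
$$\begin{aligned}|\mathbb EF(X)-F(x)|^2&\le\|g\|^2\big(\mathbb Ee^{\langle X,X'\rangle}-2\,\mathbb Ee^{\langle X,x\rangle}+e^{\|x\|^2}\big)\\&\le e\,(e^{1/(2d)}-1)\|g\|^2\le C\varepsilon^2\|g\|^2.\end{aligned}$$
Also $|F|\le\sqrt e\,\|g\|$ on $\Omega_d$. So one draw satisfies $F(X)\ge F(x)-C\varepsilon\|g\|$ with probability at least $c\varepsilon$. We take $x$ and $\lceil\varepsilon^{-2}\rceil$ draws of $X$ as candidates, and keep the best candidate over all cubes.

Let $y$ maximize $g$ on $\Omega_d$, and consider a cube containing $P_2y$. For this cube, $\|x\|\le\|y\|\le\|X\|=1$. If $F(y)\ge0$, then (22) gives $g(x)\ge g(y)-C\varepsilon\|g\|$. If $F(y)<0$, the same bound holds for a successful draw $X$. The step thus fails with probability at most $e^{-c/\varepsilon}$.

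*Step 3: progress.* Fix a large constant $C_1$. If $\|g\|\le C_1\varepsilon$, we stop, and then $\mathrm{MMD}(p,q)\le C\varepsilon$. Otherwise the point $x$ from Step 2 satisfies
$$f(x)-\int f\,dq\ \ge\ \langle f,\mu_p-\mu_q\rangle-C\varepsilon\|g\|-C\varepsilon^2\ \ge\ \tfrac12\|f\|^2.$$
Replace $q$ by $(1-\varepsilon^2)q+\varepsilon^2\delta_x$. This lowers $\|f\|^2$ by at least $\varepsilon^2\|f\|^2-2\varepsilon^4\ge\varepsilon^4$. Initially $\|f\|^2<3$, so with probability at least $1/2$ the algorithm stops within $4\varepsilon^{-4}$ rounds. Each round takes time $\mathrm{poly}(d)\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$. $\square$
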